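\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\wh}{wh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Har}{Har}
\DeclareMathOperator{\cum}{cum}

\title{Learning Hierarchical Polynomials of Polynomially Many Nonlinear Features at the Minimax Rate with Three-Layer Networks}
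\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how three-layer networks learn $f^\star=g^\star\circ\bp$, where $\bp$ consists of $r$ features of degree $k\ge2$ on the sphere in $\R^d$ and $g^\star$ is a polynomial of degree $p$ with a well-conditioned expected Hessian. For $k=2$, Fu, Wang, Nichani and Lee proved a guarantee that uses $\tO(d^4)$ samples and has an error floor $r^{p+2}d^{-1/6}$. We allow up to order $\sqrt d$ incoherent quadratic features, and up to order $d^{1/3}$ features of any higher degree, for every fixed $p$.

In this range, a three-layer network trained by layer-wise preconditioned gradient steps learns both the target and its feature space
\begin{itemize}
\item to any accuracy $\epsilon$ from $\tO\big((rd^k+r^p)\log(1/\epsilon)\big)$ noiseless samples;
\item to accuracy $\tO\big(\varsigma\sqrt{(rd^k+r^p)/n}\big)$ from $n=\widetilde\Omega(rd^k+r^p)$ samples with noise level $\varsigma$.
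\end{itemize}
A lower bound for all estimators shows that the joint dependence on $d$, $r$, $n$ and $\varsigma$ is optimal up to logarithms. The main tool is an approximate Stein lemma whose remainder is both small and incoherent.
\end{abstract}

\section{Introduction}
Hierarchical polynomials are among the few models in which the benefit of depth can be proved. A three-layer network can learn a function of one nonlinear feature by finding the feature and then fitting the link \cite{NDL,WNL}. Fu, Wang, Nichani and Lee \cite{Fu} extended this to $r$ quadratic features. For first-stage sample size $n_1$ and inner width $m_2$ of order at least $d^4$, their main theorem bounds the $L^1$ test error by
\begin{equation}\label{eq:old}
\tO\left(\sqrt{\frac{r^p\kappa_2^{2p}}{\min(m_1,n_2)}}+\sqrt{\frac{d^6r^{p+1}}{m_2}}+\sqrt{\frac{d^2r^{p+1}}{n_1}}+\frac{r^{p+2}}{d^{1/6}}\right).
\end{equation}
Here $m_1$ is the outer width, $n_2$ is the second-stage sample size, and $\kappa_2=\mathrm{poly}(r,\log d)$ comes from a preprocessing assumption.

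This bound deteriorates quickly with the number of features. Its last term does not decrease with more data, and it is small only when $r\ll d^{1/(6p+12)}$. Every error in the features is also amplified by a power of $r$ that grows with $p$. Yet the target has only about $rd^2+r^p$ parameters. We therefore ask:
\begin{center}
\emph{Can a three-layer network learn \textbf{polynomially many nonlinear features}, to any accuracy, from as many samples as the target has parameters?}
\end{center}

\subsection{Main Contributions}
We give a positive answer, up to logarithmic factors, for features of every degree $k\ge2$.
\begin{itemize}
\item \textbf{The Minimax Rate with a Growing Number of Features.} Theorem~\ref{thm:main} gives sample complexity $\tO(rd^k+r^p)$ with no error floor. It allows label noise, needs no preprocessing assumption, and supports transfer learning. The admissible exponent of $r$ does not depend on $p$. Theorem~\ref{thm:lower} is a matching lower bound.
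\item \textbf{A Dimension-Free Analysis of Many Nonlinear Features.} We measure feature errors in a norm that combines size and incoherence. Polynomial links are Lipschitz in this norm with a constant independent of $r$ (Lemma~\ref{lem:lip}). The failure of Stein's identity is small in the same norm (Lemma~\ref{lem:stein}). As a result, the non-Gaussianity of the features enters only the contraction factor of training and leaves no bias.
\end{itemize}
Our learner differs from that of \cite{Fu}. It has polynomial activations and a middle layer of rank $r$, and it takes logarithmically many whitened and preconditioned gradient steps. We make no claim about their one-step algorithm, for which they argue that $d^4$ samples are necessary.

\subsection{Related Works}
\paragraph{Kernel Methods.} Rotation-invariant kernels need about $d^\ell$ samples to fit a component of degree $\ell$ \cite{GMMM}. For our targets this is $d^{kp}$.

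\paragraph{Learning Linear Features.} The expected-Hessian condition comes from \cite{DLS}. For a fixed number of linear features, Chen and Meka \cite{CM} learn polynomial links from $\tO(d)$ samples, using a spectral start followed by alternating descent on the link and the Grassmannian; see also \cite{DLB}. We follow their two-stage plan. The use of early gradient steps as a power iteration is taken from \cite{ZWFL}. Our preconditioners are of natural gradient and K-FAC type \cite{Amari,MG}, whose role in learning linear features is studied in \cite{ZM}.

\paragraph{Learning Nonlinear Features.} Approximate Stein lemmas for nonlinear features were developed in \cite{NDL,WNL,Fu}, and \cite{WNL} learns one structured degree-$k$ feature from $\tO(d^k)$ samples. Dandi et al.\ \cite{DPZK} treat nonlinear features built on a growing linear subspace.

The works closest to ours concern spectral estimators for $r=d^\varepsilon$ random degree-$k$ features of a Gaussian input, with a link that is a scalar function of a quadratic form. Tabanelli et al.\ \cite{TDPK} predict the sample size $rd^k$. For $\varepsilon<1/3$ they control the moment matrix along the true features, and they leave full recovery as a conjecture. Wortsman-Zurich et al.\ \cite{WZ} prove that a direction of weight $a_i$ in a diagonal power-law form is recovered at $n\asymp d^k/a_i^2$ as $d\to\infty$. The sample size of our first stage is thus anticipated by these papers, which also allow some non-polynomial links that we do not cover. To our knowledge, what is new here is an end-to-end guarantee for arbitrary incoherent features and general polynomial links, with convergence to zero error at fixed $d$ and the minimax rate jointly in $r$ and $d$.

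Two further ideas are borrowed. Stein kernels for eigenfunctions and Wiener chaos go back to \cite{Meckes,NP}. Maintaining incoherence of the iterates with fresh samples is a device from matrix completion \cite{JNS}.

\section{Preliminaries}
\subsection{Notations}
The degrees $k,p\ge2$ are fixed, while $r$ and $d$ may grow. The constants $C,c$, and those hidden in $\lesssim$ and $\asymp$, depend only on $k$ and $p$. All polynomials have degree bounded in terms of $k$ and $p$. The symbols $\tO$ and $\widetilde\Omega$ hide logarithms. For a matrix, $\|\cdot\|$ is the operator norm and $s_{\min}$ is the least singular value. For a vector- or tensor-valued function, $\|F\|_{L^2}^2=\E\|F\|_F^2$. We write $\hat\E$ for the average over the current batch.

Let $\cH$ be the space of degree-$k$ spherical harmonics on $\mathbb S^{d-1}(\sqrt d)$, let $D\le d^k$ be its dimension, and let $\cP$ be the orthogonal projection onto it. Each element of $\cH$ is $q_B(x)=\langle B,x^{\otimes k}\rangle$ for a unique symmetric traceless tensor $B$, and $\E[q_Bq_{B'}]=\beta\langle B,B'\rangle$ with $\beta\asymp1$.

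A \emph{tuple} $\bu$ is a column vector of elements of $\cH$, identified with its list of tensors. It is \emph{white} if $\E[\bu\bu^\top]=I$, and we set $\wh(\bu)=\E[\bu\bu^\top]^{-1/2}\bu$. For any list $\bB=(B_i)$ of $k$-tensors, define
\[
\|\bB\|_\op=\sqrt\beta\sup_{\|v\|=1}\Big\|\sum_iv_iB_i\Big\|_F,\qquad
\|\bB\|_\coh=\max_{\emptyset\ne J\subsetneq[k]}\ \sup_{\|a\|_F=1}\Big(\sum_i\|B_i[a]_J\|_F^2\Big)^{1/2},
\]
where $B[a]_J$ contracts the $|J|$-tensor $a$ with the legs $J$ of $B$. For a tuple, $\|\bu\|_\op^2=\|\E[\bu\bu^\top]\|$. If $k=2$, then $\|\bu\|_\coh^2=\|\sum_iB_i^2\|$.

\subsection{Problem Setup}
\paragraph{Data distribution} We observe independent pairs $(x,y)$ with $x$ uniform on $\mathbb S^{d-1}(\sqrt d)$ and $y=f^\star(x)+\xi$. The noise $\xi\sim\mathcal N(0,\varsigma^2)$ is independent of $x$, and $0\le\varsigma\le1$.

\paragraph{Target function} The target is $f^\star=g^\star(\bp)$, subject to three conditions.

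\begin{assumption}[Orthonormal features]\label{a:feat}
$\bp$ is a white tuple of length $r$.
\end{assumption}

\begin{assumption}[Non-degenerate link]\label{a:link}
$g^\star$ is a polynomial of degree at most $p$ and $\|f^\star\|_{L^2}\le1$. The matrix $H=\E[\nabla^2g^\star(\bp(x))]$ satisfies $s_{\min}(H)\ge\gamma$ for some $\gamma\in(0,r^{-1/2}]$.
\end{assumption}

\begin{assumption}[Incoherence]\label{a:coh}
Let $\mu=\|\bp\|_\coh$. Put $\tau=\mu$ if $k=2$ and $\tau=\sqrt r\mu$ if $k\ge3$. Then $\tau\le c_0\gamma$ for a sufficiently small constant $c_0=c_0(k,p)$.
\end{assumption}

\begin{remark}
The well-conditioned case is $\gamma\asymp r^{-1/2}$. If each feature separately has coherence $O(d^{-1/2})$, then $\mu\lesssim\sqrt{r/d}$. Assumption~\ref{a:coh} then allows $r\le c\sqrt d$ for $k=2$ and $r\le cd^{1/3}$ for $k\ge3$. The matrix $H$ may be indefinite, and the mean and linear part of $g^\star$ are unrestricted.
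\end{remark}

\paragraph{Three-layer neural network} The learner is
\[
f(x)=\sum_{j=1}^{m_1}a_j\,\sigma_1\big(\langle w_j,\sigma_2(Vx)\rangle+b_j\big),\qquad m_1=\binom{r+p}{p},\quad m_2=D,
\]
where $V\in\R^{m_2\times d}$, $\sigma_1(t)=t^p$, and $\sigma_2=Q_k$ is the Gegenbauer polynomial with $Q_k(d)=1$. The rows $v_i$ of $V$ are independent and uniform on the sphere. The matrix with rows $w_j$ is factored as $\Omega UK^{-1/2}$. Here $K_{ij}=Q_k(\langle v_i,v_j\rangle)/D$ is the covariance of the inner layer, and $\Omega\in\R^{m_1\times r}$ and $b$ have standard Gaussian entries. Only $U\in\R^{r\times D}$ and $a$ are trained, so there are $O(rd^k+r^p)$ trainable parameters.

The functions $Q_k(\langle v,\cdot\rangle)$ span $\cH$, and the functions $s\mapsto(\langle\omega,s\rangle+b)^p$ span the polynomials of degree at most $p$. A nonzero analytic determinant vanishes with probability zero. Hence, almost surely, $Y(x)=K^{-1/2}\sigma_2(Vx)$ is an orthonormal basis of $\cH$, and $\varphi(s)=\sigma_1(\Omega s+b)$ is a basis of those polynomials. We write
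\[
f=G(\bz),\qquad \bz=UY,\qquad G=a^\top\varphi,
\]
and call $G$ the \emph{head}. Whitening $\bz$ amounts to replacing $U$ by $\wh(U)=(UU^\top)^{-1/2}U$.

\paragraph{Training Algorithm} Stage 1 uses the correlation loss $L^{(1)}=-\hat\E[(y-\bar y)f(x)]$. Stage 2 uses the squared loss $L^{(2)}=\frac12\hat\E[(f(x)-y)^2]$.

\begin{algo}[Layer-wise training]\label{alg}\leavevmode
\begin{enumerate}
\item \textbf{Initialize.} Draw $U$ with standard Gaussian entries. Choose $a$ so that $G(s)=\|s\|^2/2$. Let $\bar y$ be the mean label of a batch of size $n_1$.
\item \textbf{Stage 1.} Take $2T_1$ steps $U\leftarrow\wh\big(U-[\nabla_UL^{(1)}+U]\big)$. The first $T_1$ steps share one new batch of size $n_1$. Each later step uses a fresh batch of size $n_1$.
\item \textbf{Stage 2.} Set $a=0$. Repeat the next two steps $T$ times, each step with a fresh batch of size $n_2$:
\begin{align*}
a&\leftarrow a-S^{-1}\nabla_aL^{(2)},& S&=\E[\varphi(\bz)\varphi(\bz)^\top],\\
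U&\leftarrow\wh\big(U-\Sigma^{-1}\nabla_UL^{(2)}(I-U^\top U)\big),&\Sigma&=\E[\nabla G(\bz)\nabla G(\bz)^\top].
\end{align*}
\item \textbf{Return} the network $\hat f$ and its features $\hat\bz=UY$.
\end{enumerate}
\end{algo}

The matrices $S$ and $\Sigma$ are evaluated at the current parameters and require no data. They are moments of the known input law, which \eqref{eq:polar} below and Wick's formula give in $d^{O(kp)}$ arithmetic operations. For $k=2$ these moments are sums of products of traces, and $r^{O(p)}\mathrm{poly}(d)$ operations suffice.

\paragraph{Transfer Learning} For a new target $g(\bp)$, we freeze $U$, reset $a=0$, and run $T$ updates of $a$ on fresh batches of size $n_3$ labelled by the new target.

\subsection{Technical Background: Analysis Over the Sphere}
We use three standard facts.

\paragraph{Hypercontractivity} A polynomial of degree $\ell$ satisfies $\|F\|_{L^q}\le(q-1)^{\ell/2}\|F\|_{L^2}$ for $q\ge2$ \cite{Beckner}. Minkowski's inequality extends this to vector-valued $F$ with the same constant. In particular $\|F\otimes F'\|_{L^2}\lesssim\|F\|_{L^2}\|F'\|_{L^2}$.

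\paragraph{Polar coordinates} Let $\E_\mathcal N$ denote expectation under $\mathcal N(0,I_d)$. If $F$ is homogeneous of degree $m$, then
\begin{equation}\label{eq:polar}
\E_\mathcal NF=\chi_m\E F,\qquad \chi_m=(2/d)^{m/2}\,\Gamma\big(\tfrac{d+m}2\big)/\Gamma\big(\tfrac d2\big).
\end{equation}
For bounded $m\ge2$ we have $1\le\chi_m\le C$. Also $\beta=k!/\chi_{2k}$.

\paragraph{Integration by parts} The negative spherical Laplacian has eigenvalue $\lambda_j=j(j+d-2)/d$ on harmonics of degree $j$. Let $\nabla_S$ be the spherical gradient and $\mathsf\Gamma(F,F')=\langle\nabla_SF,\nabla_SF'\rangle/\lambda_k$. For $q\in\cH$ and a polynomial $F$,
\begin{equation}\label{eq:ibp}
\E[qF]=\E\,\mathsf\Gamma(q,F),\qquad \mathrm{Var}(F)\lesssim\E\,\mathsf\Gamma(F,F)\lesssim\|F\|_{L^2}^2.
\end{equation}
For tuples, $\mathsf\Gamma(\bu,\bw)$ is the matrix with entries $\mathsf\Gamma(u_i,w_j)$. Its mean is $\E[\bu\bw^\top]$.

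\section{Main Results}
We measure feature errors by
\[
\|\bu\|_\star=\max\big(\|\bu\|_\op,\ \|\bu\|_\coh/\mu\big),\qquad \dist(\bz)=\min_{O^\top O=I_r}\|\bz-O\bp\|_\star .
\]
Note that $\|\bp\|_\star=1$. Every unit linear combination of the true features is within $\dist(\bz)$ of the span of $\bz$ in $L^2$.

\begin{theorem}\label{thm:main}
There is a constant $C_0=C_0(k,p)$ with the following property. Suppose that Assumptions \ref{a:feat}--\ref{a:coh} hold, $\iota\ge C_0\log(dn_1n_2n_3T)$, $T_1=\lceil\iota\rceil$, and
\[
n_1\ge\iota^{C_0}\frac{d^k}{\gamma^2},\qquad n_2\ge\iota^{C_0}\frac{d^k+r^{p-1}}{\gamma^2},\qquad n_3\ge\iota^{C_0}r^p.
\]
Then, with probability at least $1-e^{-\iota/2}$, every step of Algorithm~\ref{alg} is well defined and
\begin{equation}\label{eq:main}
\|\hat f-f^\star\|_{L^2}+\dist(\hat\bz)\ \lesssim\ \underbrace{2^{-T}}_{\text{optimization}}+\underbrace{\iota^{C}\varsigma\sqrt{\frac{d^k+r^{p-1}}{\gamma^2n_2}}}_{\text{label noise}} .
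\end{equation}
Moreover, fix any polynomial $g$ of degree at most $p$ with $\|g(\bp)\|_{L^2}\le1$. With the same probability, transfer learning of $g(\bp)$ has $L^2$ error at most a constant times the right side of \eqref{eq:main}, plus $\iota^C\varsigma\sqrt{r^p/n_3}$.
\end{theorem}

\paragraph{Sample complexity} The algorithm draws $n=(T_1+2)n_1+2Tn_2$ samples. Let $\gamma\asymp r^{-1/2}$. Without noise, accuracy $\epsilon$ costs $\tO((rd^k+r^p)\log(1/\epsilon))$ samples. With noise, the choice $T=\lceil\log_2(n_2/\varsigma)\rceil$ gives error $\tO(\varsigma\sqrt{(rd^k+r^p)/n})$.

\paragraph{Comparison with previous works} In \cite{Fu} the norm and Hessian of the link are averaged over $Z\sim\mathcal N(0,I_r)$. The next corollary puts our result under their assumptions, with the link rescaled by a constant.

\begin{corollary}\label{cor}
Let $k=2$, and let the features $x^\top A_ix$ satisfy Assumption~\ref{a:feat} with $\|A_i\|\le\kappa_1/\sqrt d$. Let $g^\star$ have degree at most $p$, with $\|g^\star(Z)\|_{L^2}\le1/2$ and $s_{\min}(\E\nabla^2g^\star(Z))\ge C_H/\sqrt r$ for some $C_H\in(0,1]$. Suppose that
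\[
r\le c\,(C_H^2d/\kappa_1^2)^{1/3},\qquad\text{or that}\qquad p\le4\ \text{ and }\ r\le c\,C_H\sqrt d/\kappa_1 .
\]
Then Theorem~\ref{thm:main} applies with $\gamma=C_H/(2\sqrt r)$.
\end{corollary}

For large $d$ this includes every target for which \eqref{eq:old} is small. For quadratic features the two results compare as follows, up to logarithms.
\begin{center}
\begin{tabular}{lll}
\hline
&Fu et al.\ \cite{Fu}&This paper\\\hline
Samples&$d^4+d^2r^{p+1}+r^p\kappa_2^{2p}$&$rd^2+r^p$\\
Inner width&$d^6r^{p+1}$&$d^2$\\
Error floor&$r^{p+2}d^{-1/6}$&none\\
Range of $r$&$d^{1/(6p+12)}$&$d^{1/2}$ ($d^{1/3}$ with the Gaussian Hessian, $p\ge5$)\\
Preprocessed target&assumed&not assumed\\\hline
\end{tabular}
\end{center}

\paragraph{Optimality of the sample complexity} No estimator does better by more than logarithmic factors, whatever its running time.

\begin{theorem}\label{thm:lower}
Let $d\ge C$ and let $r\le\sqrt d$ be even. Let $\mathcal F$ be the class of targets satisfying Assumptions \ref{a:feat} and \ref{a:link} with $\gamma=1/(4\sqrt r)$ and $\mu\le C\sqrt{r/d}$. For every estimator $\hat f$ based on $n$ samples, there is $f^\star\in\mathcal F$ such that, with probability at least $0.9$,
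\[
\|\hat f-f^\star\|_{L^2}\ge c\min\Big(1,\ \varsigma\sqrt{(rd^k+r^p)/n}\Big).
\]
If $n\le c(rd^k+r^p)$, the right side can be replaced by $c$, even when $\varsigma=0$.
\end{theorem}

Theorem~\ref{thm:main} covers all of $\mathcal F$ when $k=2$ and $r\le c\sqrt d$, or when $k\ge3$ and $r\le cd^{1/3}$. The three results of this section are proved in Appendix~\ref{app:gen}.

\section{Proof Roadmap of Theorem \ref{thm:main}}
Throughout this section Assumptions \ref{a:feat}--\ref{a:coh} and the hypotheses of Theorem~\ref{thm:main} are in force. ``With high probability'' means outside an event of probability $\mathrm{poly}(d,n_1,n_2,n_3,\iota)e^{-\iota}$.

With $\tO(rd^k)$ samples, the first stage finds the features only up to an inverse polylogarithmic error in $\|\cdot\|_\op$. That alone does not control the link. For example, the perturbation $w_i=\delta x_1x_{i+1}$ has $\|\bw\|_\op\asymp\delta$, but $r^{-1/2}\sum_iw_i^2$ fluctuates at scale $\delta^2\sqrt r$. We must show that training never produces errors concentrated on a few input directions in this way, which is why we work with $\|\cdot\|_\star$.

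\subsection{Stage 1: Learning the Features}
For a tuple $\zeta$ of length $m$ and a polynomial $\phi$ on $\R^m$, put
\[
\|\phi\|_\zeta=\sum_{\ell\ge0}\|\nabla^\ell\phi(\zeta)\|_{L^2}.
\]
Leibniz's rule and hypercontractivity give $\|\phi\phi'\|_\zeta\lesssim\|\phi\|_\zeta\|\phi'\|_\zeta$.

\begin{lemma}[Stein's lemma with an incoherent remainder]\label{lem:stein}
Let $\zeta$ be a tuple of length $m\le2r$ with $\|\zeta\|_\star\le5$. Let $\Phi$ be a vector-valued polynomial on $\R^m$ of degree at most $2p$, with Jacobian $\nabla\Phi$. Then
\[
\big\|\cP[\Phi(\zeta)]-\E[\nabla\Phi(\zeta)]\,\zeta\big\|_\star\lesssim\tau\sup_{\|v\|=1}\|v^\top\Phi\|_\zeta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:stein}. The tuple $\zeta$ need not be white, so it may contain true and learned features together. For $k=2$ the remainder is built from matrix products $B_{i_1}\cdots B_{i_\ell}$, and each extra factor gains $\mu$ in both size and coherence.

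Stage 1 is a subspace iteration for the empirical version of $q\mapsto\cP[(f^\star-\E f^\star)q]$. By Lemma~\ref{lem:stein}, this operator is within $O(\tau)$ of a rank-$r$ operator whose range is the feature space. The steps on the shared batch locate that space. The steps on fresh batches make the remaining error incoherent.

\begin{proposition}[Incoherent warm start]\label{prop:one}
With high probability, the features at the end of Stage 1 satisfy
\[
\dist(\bz)\lesssim\gamma^{-1}\Big(\tau+\iota^C\sqrt{d^k/n_1}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:one}.

\subsection{Stage 2: Learning the Link and Refining the Features}
In the norm $\|\cdot\|_\star$, feature errors pass through the link without any factor of $r$.

\begin{lemma}[Dimension-free stability]\label{lem:lip}
Let $\bz,\bz'$ be white tuples of length $r$ with $\|\bz\|_\star\le2$ and $\|\bz'-\bz\|_\star\le1/2$. Every polynomial $\phi$ of degree at most $2p$ satisfies
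\[
\|\phi(\bz')-\phi(\bz)\|_{L^2}\lesssim\|\bz'-\bz\|_\star\,\|\phi(\bz)\|_{L^2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:poly}. In Stage 2 we apply Lemma~\ref{lem:stein} to the residual of the network. Its remainder is then proportional to the current error, which removes the floor.

\begin{proposition}[One round of Stage 2]\label{prop:two}
Let $\nu=\iota^{C}\sqrt{(d^k+r^{p-1})/(\gamma^2n_2)}$ for a suitable constant $C$. Suppose that a round starts at $(\bz,G)$, where $\bz$ is white, $\delta=\dist(\bz)\le c$ and $\cE=\|f^\star-G(\bz)\|_{L^2}\le1$. Put
\[
\lambda=\tau/\gamma+\nu,\qquad \cR=\delta+\nu(\cE+\varsigma).
\]
With high probability the round is well defined and ends at $(\bz^+,G^+)$ with
\[
\dist(\bz^+)\lesssim\lambda\cR+\nu\varsigma,\qquad \|f^\star-G^+(\bz^+)\|_{L^2}\lesssim\cR .
\]
\end{proposition}

The proof is in Appendix~\ref{app:two}. Since $\lambda$ is a small constant, iterating this proposition from the warm start gives Theorem~\ref{thm:main}.

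\section{Conclusions and Discussions}
\paragraph{Conclusions} A three-layer network can learn a polynomial of polynomially many nonlinear features at the rate given by the parameter count $rd^k+r^p$. The features need only be Gaussian enough for training to contract.

\paragraph{Future works} We do not know whether our range of $r$ is sharp. Feature recovery can fail at $k=2$ and $r\asymp d$. Indeed, for even $d$ the identity
\[
2d+\sum_{j\le d/2}(x_{2j-1}^2+x_{2j}^2-2)^2=\sum_{j\le d/2}\big[(x_{2j-1}^2-x_{2j}^2)^2+(2x_{2j-1}x_{2j})^2\big]
\]
on the sphere represents one target through two orthogonal feature spaces. The range between $\sqrt d$ and $d$ is open. It would also be interesting to reach the same rate without preconditioning, or with non-polynomial activations.

\appendix
\section{Technical Background}
Generic constants below do not depend on $c_0$ or $C_0$, which are chosen last. Appendices \ref{app:norm} and \ref{app:poly} use only Assumption~\ref{a:feat} and the inequality $\sqrt r\mu\le c_0$, which follows from Assumptions \ref{a:link} and \ref{a:coh}.

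\subsection{Properties of the Norms}\label{app:norm}
Let $\bB$ be a list of $m$ tensors and $\|\bB\|_F^2=\sum_i\|B_i\|_F^2$.

\paragraph{(N1) Linear combinations} Each of the norms $\op$, $\coh$ and $\star$ satisfies $\|A\bB\|\le\|A\|\,\|\bB\|$ for any matrix $A$ acting on the list index.

\paragraph{(N2) Comparison} We have $\|\bB\|_\coh\le\|\bB\|_F\le\sqrt{m/\beta}\,\|\bB\|_\op$. Summing over the coordinate vectors on one leg gives $\|\bB\|_F\le\sqrt d\,\|\bB\|_\coh$. Since $\|\bp\|_F^2=r/\beta$, it follows that $\mu\gtrsim\sqrt{r/d}$.

\paragraph{(N3) Contraction} Contract $j$ legs of $B_i$ with $j$ legs of an arbitrary array $X$, leaving the index $i$ free. The result has Frobenius norm at most $\|X\|_F$ times
\[
\|\bB\|_F\quad(j=0),\qquad \|\bB\|_\coh\quad(0<j<k),\qquad \beta^{-1/2}\|\bB\|_\op\quad(j=k).
\]
To see this, apply the definitions to each slice of $X$ and sum the squares.

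\paragraph{(N4) Harmonic projection} The orthogonal projection $\Har$ onto symmetric traceless tensors satisfies $\|\Har\bB\|_\star\lesssim\|\bB\|_\star$. This is clear for $\|\cdot\|_\op$. For the coherence, recall that the harmonic part of a homogeneous polynomial $F$ of degree $k$ is $\sum_j\alpha_j\|x\|^{2j}\Delta^jF$, where $\alpha_j^{-1}=(-2)^jj!\prod_{i=1}^j(d+2k-2-2i)$ \cite[Chapter 5]{ABR}. As $|\alpha_j|\lesssim d^{-j}$, the map $\Har$ is a linear combination, with bounded coefficients, of compositions of leg permutations and the map $B\mapsto d^{-1}I\otimes\mathrm{tr}_{12}B$. The latter is the Haar average of applying one orthogonal matrix to legs $1$ and $2$. Permutations and orthogonal maps on legs preserve $\|\cdot\|_\coh$, which proves the claim.

\paragraph{(N5) Whitening} Let $\bz$ be white, $\|\bz\|_\star\le2$ and $\delta=\|\bw\|_\star\le1/2$. The covariance $A$ of $\bz+\bw$ has spectrum in $[(1-\delta)^2,(1+\delta)^2]$. Thus $\|A^{-1/2}-I\|\le2\delta$, and $\|\wh(\bz+\bw)-\bz\|_\star\le6\delta$. Two white tuples with the same span differ by an orthogonal matrix. Hence any white tuple with the span of $\bp+\bw$ has $\dist\le6\delta$.

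\subsection{Polynomials of Incoherent Features}\label{app:poly}
\begin{lemma}\label{lem:kernel}
Tuples $\bu,\bw$ of length $r$ satisfy
$\|\mathsf\Gamma(\bu,\bw)-\E[\bu\bw^\top]\|_{L^2}\lesssim\sqrt r\mu\,\|\bu\|_\star\|\bw\|_\op$.
\end{lemma}
\begin{proof}
Let $B_i$ and $W_l$ be the tensors of $u_i$ and $w_l$. By homogeneity,
\[
\lambda_k\mathsf\Gamma(u_i,w_l)=\langle\nabla u_i,\nabla w_l\rangle-k^2u_iw_l/d .
\]
By hypercontractivity, the second terms form a matrix of $L^2$ norm at most $C(r/d)\|\bu\|_\op\|\bw\|_\op$. By (N2), $r/d\lesssim\sqrt r\mu$.

The first term is homogeneous of degree $2k-2$. Conditioning a Gaussian vector on its direction shows that its Gaussian variance is at least $\chi_{2k-2}^2\ge1$ times its spherical variance. Since the tensors are traceless, its Hermite coefficient of order $2k-2j$ is a constant times the symmetrization of $B_i\otimes_jW_l$, the contraction along $j$ legs. The variance is therefore at most $C\sum_{j=1}^{k-1}\|B_i\otimes_jW_l\|_F^2$. By (N3) and (N2), the sum over $i,l$ is at most $C\|\bu\|_\coh^2\|\bw\|_F^2\lesssim r\mu^2\|\bu\|_\star^2\|\bw\|_\op^2$.
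\end{proof}

\begin{lemma}\label{lem:bern}
If $\bz$ is a white tuple of length $r$ with $\|\bz\|_\star\le5$, then $\|\phi\|_\bz\lesssim\|\phi(\bz)\|_{L^2}$ for every $\phi$ of degree at most $2p$.
\end{lemma}
\begin{proof}
Write $F=\nabla\phi(\bz)$. By the chain rule and \eqref{eq:ibp}, $\E[F^\top\mathsf\Gamma(\bz,\bz)F]\lesssim\|\phi(\bz)\|_{L^2}^2$. By Lemma~\ref{lem:kernel} and hypercontractivity,
\[
\big|\E[F^\top(\mathsf\Gamma(\bz,\bz)-I)F]\big|\le C\sqrt r\mu\|F\|_{L^2}^2\le\tfrac12\|F\|_{L^2}^2 .
\]
Hence $\|F\|_{L^2}\lesssim\|\phi(\bz)\|_{L^2}$. Apply this to each partial derivative and sum the squares to bound the higher derivatives.
\end{proof}

In particular $\phi(\bz)=0$ forces $\phi=0$, so the matrix $S$ in Algorithm~\ref{alg} is invertible at such $\bz$.

\begin{proof}[Proof of Lemma \ref{lem:lip}]
Put $\delta=\|\bz'-\bz\|_\star$ and $\bz_t=\wh(\bz+t(\bz'-\bz))$ for $t\in[0,1]$. The covariance $A_t$ before whitening has spectrum in $[1/4,9/4]$, and $\|\dot A_t\|\le3\delta$. Differentiating $A_t^{-1/2}=\pi^{-1}\int_0^\infty s^{-1/2}(A_t+sI)^{-1}ds$ shows that its derivative has norm $O(\delta)$. Hence $\|\bz_t\|_\star\le5$, and $\bw=\dot\bz_t$ satisfies $\|\bw\|_\star\lesssim\delta$. As every $\bz_t$ is white, $\E[\bz_t\bw^\top]$ is antisymmetric.

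Let $F=\nabla\phi(\bz_t)$ and $h=\frac d{dt}\phi(\bz_t)=F^\top\bw$. Integrating each $w_i$ by parts gives
\[
\E h^2=\E\sum_iF_i\,\mathsf\Gamma(w_i,h)+\E\big[h\,\langle\nabla^2\phi(\bz_t),\mathsf\Gamma(\bz_t,\bw)\rangle\big].
\]
By Cauchy--Schwarz, \eqref{eq:ibp} and Lemma~\ref{lem:kernel}, the first term is at most
\[
\big(\E\,\mathsf\Gamma(h,h)\big)^{1/2}\big(\E[F^\top\mathsf\Gamma(\bw,\bw)F]\big)^{1/2}\lesssim\delta\|h\|_{L^2}\|F\|_{L^2}.
\]
In the second term we may subtract the mean of $\mathsf\Gamma(\bz_t,\bw)$, because the Hessian is symmetric. Lemma~\ref{lem:kernel} and hypercontractivity then bound it by $C\delta\|h\|_{L^2}\|\nabla^2\phi(\bz_t)\|_{L^2}$. Lemma~\ref{lem:bern} now yields $\|h\|_{L^2}\lesssim\delta\|\phi(\bz_t)\|_{L^2}$. Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $Z\sim\mathcal N(0,I_r)$. If $\phi$ has degree at most $2p$, then
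$|\E\phi(\bp)-\E\phi(Z)|\lesssim\sqrt r\mu\,\|\phi(Z)\|_{L^2}$.
\end{lemma}
\begin{proof}
We prove this together with $\|\phi(\bp)\|_{L^2}\lesssim\|\phi(Z)\|_{L^2}$, by induction on the degree. Both claims are trivial for constants. Divide each nonconstant Hermite component of $\phi$ by its degree to obtain $\psi$. Then $\langle s,\nabla\psi\rangle-\Delta\psi=\phi-\E\phi(Z)$, and $\nabla^2\psi(Z)$ and $\nabla\phi(Z)$ have $L^2$ norms at most $C\|\phi(Z)\|_{L^2}$. By \eqref{eq:ibp},
\[
\E\phi(\bp)-\E\phi(Z)=\E\langle\nabla^2\psi(\bp),\mathsf\Gamma(\bp,\bp)-I\rangle .
\]
Lemma~\ref{lem:kernel} and the induction hypothesis for the entries of $\nabla^2\psi$ give the first claim. By \eqref{eq:ibp} and Lemma~\ref{lem:kernel}, $\mathrm{Var}\,\phi(\bp)\lesssim\|\nabla\phi(\bp)\|_{L^2}^2$, which is at most $C\|\phi(Z)\|_{L^2}^2$ by induction. With the bound on the mean, this gives the second claim.
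\end{proof}

\subsection{Concentration}
\begin{lemma}\label{lem:conc}
Let $e(x)$ be a fixed polynomial and $s=\|e\|_{L^2}+\varsigma$. Let $N(x)$ be a fixed $d_1\times d_2$ matrix of polynomials with $\|\E NN^\top\|,\|\E N^\top N\|\le v^2$. Suppose that $n\ge\min(d_1,d_2)$ and $\iota\ge2+2\log n$. Then a batch of size $n$ satisfies
\[
\big\|\hat\E[(e+\xi)N]-\E[eN]\big\|\le\iota^Csv/\sqrt n
\]
with probability at least $1-(n+d_1+d_2)e^{-\iota}$.
\end{lemma}
\begin{proof}
Let $X=(e+\xi)N$. Hypercontractivity, applied to $Na$ and $N^\top a$ for unit vectors $a$, gives $\|\E X^\top X\|,\|\E XX^\top\|\lesssim s^2v^2$. Since $\E\|N\|_F^2\le nv^2$, it also gives $\|X\|_{L^q}\le q^Csv\sqrt n$ for $q\ge2$. Markov's inequality with $q=\iota$ shows that $\|X\|\le R:=\iota^Csv\sqrt n$ outside an event of probability $e^{-\iota}$.

Setting $X$ to zero on that event does not increase its second moments. It moves its mean by at most $\|X\|_{L^2}e^{-\iota/2}\lesssim sv/\sqrt n$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} bounds the deviation of the truncated average by $C(sv\sqrt{\iota/n}+R\iota/n)$, with probability at least $1-(d_1+d_2)e^{-\iota}$.
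\end{proof}

Define the empirical projection by $\hat\cP[F]=\hat\E[FY^\top]Y$.

\begin{lemma}\label{lem:noise}
Let $e$ and $s$ be as above, and let $n\ge d^k$. Let $F(x)\in\R^r$ be a fixed polynomial with $\|\E FF^\top\|\le1$. With high probability,
\[
\|\hat\cP[(e+\xi)F]-\cP[eF]\|_\star\le\iota^Cs\sqrt{d^k/n}.
\]
The same bound holds for $\|\hat\E[(e+\xi)YY^\top]-\E[eYY^\top]\|$.
\end{lemma}
\begin{proof}
By hypercontractivity, $N=FY^\top$ and $N=YY^\top$ satisfy Lemma~\ref{lem:conc} with $v^2\lesssim d^k$. This proves both operator norm bounds.

For the coherence, let $B_\alpha$ be the tensor of $Y_\alpha$ and $\mathcal Y(x)=\sum_\alpha Y_\alpha(x)B_\alpha$. The tensor of $\hat\cP[h]$ is $\hat\E[h\mathcal Y]$, and $\E\langle\mathcal Y,X\rangle^2\le\|X\|_F^2/\beta$ for every tensor $X$. Fix $J$ with $|J|=j\in[1,k-1]$, and let $N$ be the map $a\mapsto(F_i\,\mathcal Y[a]_J)_{i\le r}$. For unit $a$ and unit $a'=(a'_i)$,
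\[
\E\|Na\|^2\lesssim rd^{k-j},\qquad \E\|N^\top a'\|^2\le\E\Big[\|F\|^2\sum_i\|\mathcal Y[a'_i]_{J^c}\|_F^2\Big]\lesssim rd^j .
\]
So Lemma~\ref{lem:conc} applies with $v^2\lesssim rd^{k-1}\lesssim\mu^2d^k$, where the last step is (N2).
\end{proof}

\section{Approximation Theory of the Inner Layer}
\subsection{Proof of Lemma \ref{lem:stein}}\label{app:stein}
Normalize so that $\sup_{\|v\|=1}\|v^\top\Phi\|_\zeta=1$. Let $B_1,\dots,B_m$ be the tensors of $\zeta$.

\paragraph{An exact expansion} Fix $q\in\cH$ and a scalar polynomial $\phi$. For $I=(i_1,\dots,i_\ell)$, let $\cum(q,\zeta_I)$ be the joint cumulant of $q,\zeta_{i_1},\dots,\zeta_{i_\ell}$ under $\mathcal N(0,I_d)$. Group the partitions in the moment--cumulant formula by the block containing $q$. This gives, for monomials and hence for all $\phi$,
\[
\E_\mathcal N[q\,\phi(\zeta)]=\sum_{\ell\ge1}\frac1{\ell!}\sum_{I\in[m]^\ell}\cum(q,\zeta_I)\,\E_\mathcal N[\partial_I\phi(\zeta)].
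\]
If $\phi$ is homogeneous of degree $j$, passing to the sphere by \eqref{eq:polar} multiplies the $\ell$-th term by $\chi_{k(j-\ell)}/\chi_{k(j+1)}$. Let $\rho_\ell$ be the $(k/2)$-th power of an independent $\mathrm{Beta}(d/2,k(\ell+1)/2)$ variable. By the formula for Beta moments, this ratio equals $\E[\rho_\ell^{j-\ell}]/\chi_{k(\ell+1)}$. Hence, for every $\phi$,
\begin{equation}\label{eq:expand}
\E[q\,\phi(\zeta)]=\sum_{\ell\ge1}\frac1{\ell!\,\chi_{k(\ell+1)}}\sum_{I\in[m]^\ell}\cum(q,\zeta_I)\,\E[(\partial_I\phi)(\rho_\ell\zeta)].
\end{equation}
We have $\E|1-\rho_\ell|^j\lesssim d^{-j}$ and $\|\zeta^{\otimes j}\|_{L^2}\lesssim r^{j/2}$. Expanding $\nabla^\ell\phi$ in its finite Taylor series around $\zeta$ gives
\begin{equation}\label{eq:radial}
\|\E(\nabla^\ell\phi)(\rho_\ell\zeta)-\E\nabla^\ell\phi(\zeta)\|_F\lesssim\sum_{j\ge1}\Big(\frac{\sqrt r}d\Big)^j\|\nabla^{\ell+j}\phi(\zeta)\|_{L^2}\lesssim\mu\|\phi\|_\zeta .
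\end{equation}
Let $A_\ell$ be the matrix with entries $\E[(\partial_I\Phi_i)(\rho_\ell\zeta)]$, with rows $i$ and columns $I$. Applying \eqref{eq:radial} to $\phi=v^\top\Phi$ shows that $\|A_\ell\|\lesssim1$ and $\|A_1-\E\nabla\Phi(\zeta)\|\lesssim\mu$.

\paragraph{Diagrams} We use the diagram formula for Gaussian cumulants \cite{PT}. It states that $\cum(q_W,\zeta_I)$ is the sum of the full contractions of $W,B_{i_1},\dots,B_{i_\ell}$ over all pairings $\pi$ of their legs for which the resulting multigraph on these $\ell+1$ vertices is connected. Pairings with a loop contribute zero, because the tensors are traceless, and we discard them.

Let $K^\pi_I$ be the $k$-tensor obtained by deleting $W$ from the contraction, and let $\mathbf K^\pi=(K^\pi_I)_I$. Since $\cum(q,\zeta_i)/\chi_{2k}=\E[q\zeta_i]$, equation \eqref{eq:expand} says that
\[
\cP[\Phi(\zeta)]=A_1\zeta+\sum_{\ell=2}^{2p}\sum_\pi\frac{\Har(A_\ell\mathbf K^\pi)}{\beta\,\ell!\,\chi_{k(\ell+1)}} .
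\]
There are boundedly many pairings. By (N1) and (N4), it remains to show, for $\ell\ge2$, that
\[
\|\mathbf K^\pi\|_\op\lesssim\mu\qquad\text{and}\qquad\|\mathbf K^\pi\|_\coh\lesssim\tau\mu .
\]
To do so, we start from a unit test tensor $a$ and attach the $\ell$ vertices one at a time, contracting all edges to what is already present. By (N3), attaching a vertex multiplies the Frobenius norm by at most $C\sqrt r$ if no leg is contracted, by $C\mu$ if some but not all legs are, and by $C$ if all are. No two vertices share $k$ edges, since the diagram is connected and has at least three vertices.

\paragraph{The operator norm} Put $a$ in the place of $W$. Order the vertices so that each is adjacent to $a$ or to an earlier one. The first costs $C\mu$ and every other costs at most $C$.

\paragraph{The coherence} Now $a$ occupies a nonempty proper subset of the legs of $W$, and the other legs of $W$ are left open. Consider the graph formed by $a$ and the $\ell$ vertices.

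Suppose first that it is connected. Since $W$ had at least two distinct neighbours, there are distinct vertices $\alpha$ and $\alpha'$ such that $\alpha$ is adjacent to $a$ and $\alpha'$ has an open leg. Attach $\alpha$ first and continue in a connected order. Both $\alpha$ and $\alpha'$ cost $C\mu$, so the total is at most $C\mu^2$. This case always occurs for $k=2$, where the diagram is a cycle.

Otherwise $k\ge3$. The component of $a$ costs at most $C\mu$. Every other component has at least two vertices, because at most $k-1$ legs are open. Attached in a connected order, its first vertex costs $C\sqrt r$, its second costs $C\mu$, and the rest cost $C$. As $\sqrt r\mu\le1$, the total is at most $C\sqrt r\mu^2=C\tau\mu$. \qed

\medskip
Taking $\zeta=\bp$ and $\Phi=\nabla g^\star$, and using Lemma~\ref{lem:bern}, we obtain
\begin{equation}\label{eq:hess}
\|\cP[\nabla g^\star(\bp)]-H\bp\|_\star\lesssim\tau .
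\end{equation}

\subsection{Proof of Proposition \ref{prop:one}}\label{app:one}
\paragraph{The population operator} Define self-adjoint operators on $\cH$, acting entrywise on tuples, by
\[
\hat Mq=\hat\cP[(y-\bar y)q],\qquad Mq=\cP[(f^\star-\E f^\star)q],\qquad M^\star q=\E[q\bp^\top]H\bp .
\]
A step of Stage 1 is $\bz\leftarrow\wh(\hat M\bz)$.

Let $\bu$ be a tuple of length $r$ with $\|\bu\|_\star\le1$. Apply Lemma~\ref{lem:stein} to $\zeta=(\bp,\bu)$ and $\Phi(s,t)=(g^\star(s)-\E f^\star)\,t$. Lemma~\ref{lem:bern} gives $\|v^\top\Phi\|_\zeta\lesssim1$ for unit $v$, and the derivative in $t$ has mean zero. Hence $\|M\bu-\E[\bu\nabla g^\star(\bp)^\top]\bp\|_\star\lesssim\tau$. By \eqref{eq:hess} and homogeneity,
\[
\|(M-M^\star)\bu\|_\star\lesssim\tau\|\bu\|_\star\qquad\text{for every tuple $\bu$ of length $r$.}
\]
Choosing $\bu=(q,0,\dots,0)$ with $q$ an eigenfunction of $M-M^\star$ shows that $\|M-M^\star\|\lesssim\tau$.

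Put $\eta=C\tau+\iota^C\sqrt{d^k/n_1}$. By Lemma~\ref{lem:conc}, $|\bar y-\E f^\star|\le\iota^C/\sqrt{n_1}$ with high probability. Together with Lemma~\ref{lem:noise}, this shows that with high probability
\begin{equation}\label{eq:eta}
\|\hat M-M^\star\|\le\eta,\qquad\|(\hat M-M^\star)\bu\|_\star\le\eta\|\bu\|_\star,
\end{equation}
for each batch and any one tuple $\bu$ of length $r$ independent of that batch. The choice of $c_0$ and $C_0$ ensures that $\eta\le\gamma/20$.

\paragraph{The shared batch} By Weyl's inequality, $\hat M$ has $r$ eigenvalues of modulus at least $\gamma-\eta$, and the others have modulus at most $\eta$. Let $\mathcal S$ be the invariant subspace of the first group. A unit vector in $\mathcal S$ equals $\hat Mq$ with $\|q\|_{L^2}\le1/(\gamma-\eta)$. It therefore lies within $\eta/(\gamma-\eta)\le1/19$ of the span of $\bp$.

In an eigenbasis of $\hat M$, the initial $U$ has standard Gaussian blocks $U_1\in\R^{r\times r}$ and $U_2$, corresponding to $\mathcal S$ and $\mathcal S^\perp$. We have $\Pr[s_{\min}(U_1)\le t]\lesssim t\sqrt r$ \cite{Ed}. Hence $\|U_1^{-1}U_2\|\le e^{2\iota}$ with high probability. After $T_1$ steps, the largest principal angle between the span of $\bz$ and $\mathcal S$ has tangent at most $19^{-T_1}e^{2\iota}\le1/19$. The largest angle to the span of $\bp$ thus has sine at most $2/19$. So $\bz$ has the span of $\bp+\bw$, where
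\[
\E[\bw\bp^\top]=0\qquad\text{and}\qquad\|\bw\|_\op\le1 .
\]
By (N2), $\|\bw\|_\star\lesssim\sqrt d$.

\paragraph{The fresh batches} Suppose that the current span has this form, and write $\hat M(\bp+\bw)=H\bp+\mathbf e$. By \eqref{eq:eta}, $\|\mathbf e\|_\op\le2\eta$ and $\|\mathbf e\|_\star\le\eta(1+\|\bw\|_\star)$. Let $A=\E[\mathbf e\bp^\top]$, so that $\|A\|\le\|\mathbf e\|_\op$. The new span is that of $\bp+\bw'$, where $\bw'=(H+A)^{-1}(\mathbf e-A\bp)$ is orthogonal to $\bp$. Since $\|(H+A)^{-1}\|\le2/\gamma$,
\[
\|\bw'\|_\op\le\frac{4\eta}\gamma\le\frac15,\qquad\|\bw'\|_\star\le\frac{4\eta}\gamma(1+\|\bw\|_\star).
\]
After $T_1-1$ such steps, $\|\bw\|_\star\le C5^{1-T_1}\sqrt d+1/4\le1$. After the last step, $\|\bw\|_\star\le8\eta/\gamma\le1/2$. By (N5), $\dist(\bz)\le48\eta/\gamma$. \qed

\section{Training the Outer and Middle Layers}\label{app:two}
We prove Proposition~\ref{prop:two}. Replacing $(\bp,g^\star)$ by $(O\bp,g^\star\circ O^\top)$ for an orthogonal $O$ preserves the assumptions. We may therefore suppose that $\|\bz-\bp\|_\star=\delta$, and in particular $\|\bz\|_\star\le2$. The quantities $\delta$, $\lambda$ and $\cR$ are smaller than any required constant. Put $\Theta=\E[\bp\bz^\top]$, so that $\|\Theta\|\le1$ and $\|\Theta-I\|\le\delta$.

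\subsection{The Outer Layer Step}
Let $\bar G(\bz)$ be the $L^2$ projection of $f^\star$ onto polynomials of degree at most $p$ in $\bz$. By Lemma~\ref{lem:lip},
\[
\|f^\star-\bar G(\bz)\|_{L^2}\le\|g^\star(\bp)-g^\star(\bz)\|_{L^2}\lesssim\delta .
\]
Let $\psi=S^{-1/2}\varphi$, so that $\psi(\bz)$ is orthonormal, and let $e=f^\star-G(\bz)$. The update of $a$ reads
\[
G^+-\bar G=\psi^\top\big(\hat\E[(e+\xi)\psi(\bz)]-\E[e\,\psi(\bz)]\big).
\]
Apply Lemma~\ref{lem:conc} with $N=\psi(\bz)$ and $v^2=m_1\lesssim r^p$. Since $r^p\le r^{p-1}/\gamma^2$, with high probability
\begin{equation}\label{eq:head}
\|f^\star-G^+(\bz)\|_{L^2}\le C\delta+\iota^C\sqrt{r^p/n_2}\,(\cE+\varsigma)\lesssim\cR .
\end{equation}

We also need a finer bound on directional derivatives. For a unit vector $v$, let $D_v$ be the matrix of $\partial_v$ acting on coefficients in the basis $\psi$. It has norm $O(1)$ by Lemma~\ref{lem:bern}, and it has rank $O(r^{p-1})$. Let $N$ be the $m_1\times r$ matrix with $Nv=D_v\psi(\bz)$. For unit $v$ and $a$,
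\[
\E\|Nv\|^2=\|D_v\|_F^2\lesssim r^{p-1},\qquad \E\|N^\top a\|^2=\sum_{i\le r}\|D_{e_i}^\top a\|^2\lesssim r\le r^{p-1}.
\]
As $\cE+\varsigma\le2$, Lemma~\ref{lem:conc} gives, with high probability,
\begin{equation}\label{eq:dir}
\sup_{\|v\|=1}\|\partial_v(G^+-\bar G)(\bz)\|_{L^2}\lesssim\gamma\nu .
\end{equation}

\begin{lemma}\label{lem:grad}
Suppose that \eqref{eq:dir} holds. Then every $\phi$ of degree at most $p-1$ satisfies
\begin{equation}\label{eq:grad}
\big\|\E\big[\phi(\bz)\big(\Theta^\top\nabla g^\star(\bp)-\nabla G^+(\bz)\big)\big]\big\|\lesssim\gamma\lambda\,\|\phi(\bz)\|_{L^2}.
\end{equation}
Moreover, $\Sigma=\E[\nabla G^+(\bz)\nabla G^+(\bz)^\top]\succeq(\gamma^2/4)I$.
\end{lemma}
\begin{proof}
Let $\|\phi(\bz)\|_{L^2}=1$. Take $\zeta=(\bz,\bp)$ and $\Phi(s,t)=(g^\star(t)-\bar G(s))\phi(s)$. By Lemma~\ref{lem:bern}, $\|\Phi\|_\zeta\lesssim1$. The residual $f^\star-\bar G(\bz)$ is orthogonal to the entries of $\phi(\bz)\bz$ and of $\nabla\phi(\bz)$. Multiplying the conclusion of Lemma~\ref{lem:stein} by $\bz$ and taking expectations therefore gives
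\[
\big\|\E\big[\phi(\bz)\big(\Theta^\top\nabla g^\star(\bp)-\nabla\bar G(\bz)\big)\big]\big\|\lesssim\tau .
\]
Adding \eqref{eq:dir} proves \eqref{eq:grad}.

Now use \eqref{eq:grad} for linear $\phi$, together with \eqref{eq:hess}. This gives $\|\E[\bz\nabla G^+(\bz)^\top]-\Theta^\top H\Theta\|\lesssim\gamma\lambda$. By Bessel's inequality, every unit $v$ satisfies
\[
\|\partial_vG^+(\bz)\|_{L^2}\ge\|\E[\bz\,\partial_vG^+(\bz)]\|\ge(1-\delta)^2\gamma-C\gamma\lambda\ge\gamma/2 .\qedhere
\]
\end{proof}

\subsection{The Middle Layer Step}
Let $F=\Sigma^{-1/2}\nabla G^+$, so that $\E[F(\bz)F(\bz)^\top]=I$. Let $\Pi\bu=\bu-\E[\bu\bz^\top]\bz$, which satisfies $\|\Pi\bu\|_\star\le3\|\bu\|_\star$. The update of $U$ is
\[
\bz^+=\wh(\bz+\Delta),\qquad\Delta=\Sigma^{-1/2}\,\Pi\,\hat\cP\big[(y-G^+(\bz))F(\bz)\big].
\]
We compare $\Delta$ with $\bw=\Theta^{-1}\Pi\bp=\Theta^{-1}\bp-\bz$, the step that would land exactly on the feature space. Since $\Pi\bp=\Pi(\bp-\bz)$, we have $\|\bw\|_\star\le6\delta$.

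Put $\bu=(\bp-\bz)/\delta$, or $\bu=0$ if $\delta=0$. Let $\zeta=(\bz,\bu)$ and $h(s,t)=g^\star(s+\delta t)-G^+(s)$. Then $\|\zeta\|_\star\le3$ and $h(\zeta)=f^\star-G^+(\bz)$.

We claim that $\|h\|_\zeta\lesssim\cR$. Derivatives involving $t$ carry a factor $\delta$, and $\|g^\star\|_\bp\lesssim1$ by Lemma~\ref{lem:bern}. The derivatives in $s$ alone equal
\[
\big[\nabla^\ell g^\star(\bp)-\nabla^\ell g^\star(\bz)\big]+\nabla^\ell(g^\star-G^+)(\bz).
\]
The bracket has $L^2$ norm $O(\delta)$, by Lemma~\ref{lem:lip} applied to each entry. By Lemma~\ref{lem:bern}, the last term has norm at most $C\|(g^\star-G^+)(\bz)\|_{L^2}$, which is $O(\cR)$ by \eqref{eq:head} and Lemma~\ref{lem:lip}. This proves the claim.

Apply Lemma~\ref{lem:stein} to $\Phi(s,t)=h(s,t)F(s)$. By the claim and Lemma~\ref{lem:bern}, $\|v^\top\Phi\|_\zeta\lesssim\cR$ for unit $v$. The map $\Pi$ annihilates the term along $\bz$, and $\delta\,\Pi\bu=\Theta\bw$. Hence
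\[
\big\|\Pi\cP[\Phi(\zeta)]-\E[F(\bz)\nabla g^\star(\bp)^\top]\Theta\bw\big\|_\star\lesssim\tau\cR .
\]
Next, $\E[F(\bz)\nabla G^+(\bz)^\top]=\Sigma^{1/2}$, so \eqref{eq:grad} with $\phi=v^\top F$ gives
\[
\big\|\E[F(\bz)\nabla g^\star(\bp)^\top]\Theta-\Sigma^{1/2}\big\|\lesssim\gamma\lambda .
\]
Finally, the batch is independent of $(\bz,G^+)$. By Lemma~\ref{lem:noise} and \eqref{eq:head}, with high probability
\[
\big\|\hat\cP[(y-G^+(\bz))F(\bz)]-\cP[\Phi(\zeta)]\big\|_\star\lesssim\gamma\nu(\cR+\varsigma).
\]
Combining these three estimates with $\|\Sigma^{-1/2}\|\le2/\gamma$ yields
\[
\|\Delta-\bw\|_\star\lesssim\frac\tau\gamma\cR+\lambda\delta+\nu(\cR+\varsigma)\lesssim\lambda\cR+\nu\varsigma .
\]

Since $\Theta(\bz+\Delta)=\bp+\Theta(\Delta-\bw)$, property (N5) gives $\dist(\bz^+)\lesssim\lambda\cR+\nu\varsigma$. We also have $\|\Delta\|_\star\lesssim\cR$, because $\nu\varsigma\le\cR$. Thus $\|\bz^+-\bz\|_\star\lesssim\cR$ by (N5). As $\|G^+(\bz)\|_{L^2}\le2$, Lemma~\ref{lem:lip} gives $\|G^+(\bz^+)-G^+(\bz)\|_{L^2}\lesssim\cR$. Adding \eqref{eq:head} completes the proof of Proposition~\ref{prop:two}. \qed

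\section{Generalization Theory}\label{app:gen}
\subsection{Proof of Theorem \ref{thm:main}}
Let $\delta_t$, $\cE_t$ and $\cR_t$ be the quantities of Proposition~\ref{prop:two} after $t$ rounds. Stage 2 starts with $G=0$, so $\cE_0\le1$. By Proposition~\ref{prop:one}, taking $c_0$ small and $C_0$ large makes $\lambda$ and $\cR_0$ smaller than any given constant. Whenever Proposition~\ref{prop:two} applies, it gives $\cE_{t+1}\le C\cR_t$ and
\[
\cR_{t+1}\le C(\lambda\cR_t+\nu\varsigma)+\nu(C\cR_t+\varsigma)\le\tfrac12\cR_t+C\nu\varsigma .
\]
By induction, $\cR_t\le2^{-t}\cR_0+2C\nu\varsigma$. This stays small, so the hypotheses $\delta_t\le c$ and $\cE_t\le1$ persist. At $t=T$ we obtain $\cE_T+\delta_T\lesssim2^{-T}+\nu\varsigma$, which is \eqref{eq:main}.

For transfer learning, note that the first inequality in \eqref{eq:head} uses neither the Hessian of the link nor the bound $\cE\le1$. The errors for the new target thus satisfy $\cE'_0\le1$ and
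\[
\cE'_{t+1}\le C\dist(\hat\bz)+\nu'(\cE'_t+\varsigma),\qquad\nu'=\iota^C\sqrt{r^p/n_3}\le\tfrac12 .
\]
Hence $\cE'_T\lesssim2^{-T}+\dist(\hat\bz)+\nu'\varsigma$.

We used $O(T_1+T)$ high-probability events, each conditionally on the past. Since $\iota\ge C_0\log(dn_1n_2n_3T)$, the total failure probability is at most $e^{-\iota/2}$. \qed

\subsection{Proof of Corollary \ref{cor}}
We have $\mu^2=\|\sum_iA_i^2\|\le\kappa_1^2r/d$. In both cases $\sqrt r\mu\le cC_H$, so Assumption~\ref{a:coh} holds with $\gamma=C_H/(2\sqrt r)$. Lemma~\ref{lem:gauss} applied to $(g^\star)^2$, together with Gaussian hypercontractivity, gives $\|f^\star\|_{L^2}\le1$.

If $p\le4$, the entries of $\nabla^2g^\star$ have degree at most two. Since $\bp$ and $Z$ have the same mean and covariance, $H=\E\nabla^2g^\star(Z)$. Under the first condition on $r$, apply Lemma~\ref{lem:gauss} to $\partial_v^2g^\star$ for unit $v$. This gives
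\[
\|H-\E\nabla^2g^\star(Z)\|\le C\kappa_1r/\sqrt d\le C_H/(2\sqrt r).
\]
In either case $s_{\min}(H)\ge\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We place a linear model of dimension $P\asymp rd^k+r^p$ inside $\mathcal F$ and use the standard Bayesian argument with a Gaussian prior.

\paragraph{Base features} Let $r_0=r/2$ and $m=\lfloor d/(2k)\rfloor$. Choose disjoint blocks $x^1,\dots,x^{2k}\in\R^m$ of coordinates. For $W\in(\R^m)^{\otimes k}$, put
\[
u[W]=\chi_{2k}^{1/2}\langle W,x^1\otimes\dots\otimes x^k\rangle,\qquad u'[W]=\chi_{2k}^{1/2}\langle W,x^{k+1}\otimes\dots\otimes x^{2k}\rangle .
\]
These are isometries into orthogonal subspaces of $\cH$. By \eqref{eq:polar}, a product of $j\le p$ such forms, of unit norm and in disjoint variables, has squared norm $\chi_{2k}^j/\chi_{2kj}\in[c,1]$.

Choose disjoint sets $J_1,\dots,J_{r_0}\subset[m]$ of size $\lfloor m/r_0\rfloor$, and let $E_i=|J_i|^{-1/2}\sum_{j\in J_i}e_j^{\otimes k}$. These tensors are orthonormal, and $\|(E_i)\|_\coh\lesssim\sqrt{r/d}$. Let $f_0=\frac1{2\sqrt r}\sum_iu[E_i]u'[E_i]$ and fix $\alpha\in(0,1/20]$.

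\paragraph{Varying the features} Let $\Xi_i$ be independent standard Gaussian tensors, and set
\[
W_i=E_i+\alpha m^{-k/2}\Xi_i,\qquad f=\frac1{2\sqrt r}\sum_iu[E_i]\,u'[W_i].
\]
A standard Gaussian $d_1\times d_2$ matrix has norm at most $\sqrt{d_1}+\sqrt{d_2}+t$ with probability at least $1-e^{-t^2/2}$. So, with probability at least $0.99$, the Gram matrix $A$ of the $W_i$ has spectrum in $[1/4,9/4]$, and $\|(W_i)\|_\coh\lesssim\sqrt{r/d}$. On this event, take the white features $\big((u[E_i])_i,\,A^{-1/2}(u'[W_i])_i\big)$ and the link $s^\top A^{1/2}t/(2\sqrt r)$. Their coherence is $O(\sqrt{r/d})$, the Hessian has $s_{\min}\ge1/(4\sqrt r)$, and $\|f\|_{L^2}\le1$. Hence $f\in\mathcal F$. This family has $P=r_0m^k$ Gaussian parameters.

\paragraph{Varying the link} If $p\ge3$ and $r\ge2p$, take $\bp=((u[E_i])_i,(u'[E_i])_i)$, $P=\binom rp$, and
\[
f=f_0+\alpha P^{-1/2}\sum_{I\subset[r],\,|I|=p}\vartheta_I\prod_{i\in I}\bp_i,\qquad\vartheta\sim\mathcal N(0,I_P).
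\]
A symmetry of the sphere flips the sign of any one feature and fixes the others. So the monomials are orthogonal, and they contribute nothing to the expected Hessian. Hence $f\in\mathcal F$ whenever $\|\vartheta\|\le2\sqrt P$.

\paragraph{The posterior} Use the available family with the larger $P$. When the second is unavailable, $r^p\lesssim rd^k$. In all cases $P\asymp rd^k+r^p$, and $P$ is large because $d$ is. The family has the form
\[
f_\vartheta=f_0+\alpha'P^{-1/2}\vartheta^\top\psi,\qquad\vartheta\sim\mathcal N(0,I_P),
\]
with $\psi$ orthonormal and $c\alpha\le\alpha'\le\alpha$. It satisfies $\Pr[f_\vartheta\in\mathcal F]\ge0.99$. Let $\Psi$ be the $n\times P$ matrix with rows $\psi(x_i)^\top$. The posterior law of $\vartheta$ is Gaussian.

If $n\le P/2$, take $\alpha=1/20$. The posterior covariance is the identity on $\ker\Psi$, which has dimension at least $P/2$. This holds for every $\varsigma\ge0$.

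If $n>P/2$, we may assume $\varsigma>0$, and we take $\alpha=\frac1{20}\min(1,\varsigma\sqrt{P/n})$. The posterior covariance is $(I+\Lambda)^{-1}$, where $\Lambda=\alpha'^2\Psi^\top\Psi/(P\varsigma^2)$ has expected trace at most $P/400$. By Markov's inequality, $\mathrm{tr}\,\Lambda\le P/2$ with probability at least $0.99$.

In both cases, with probability at least $0.99$, at least $P/2$ eigenvalues of the posterior covariance are at least $1/2$. Let $f_{\hat\vartheta}$ be the $L^2$ projection of $\hat f$ onto the affine family. By Anderson's inequality \cite{And}, among balls of a given radius, the one centred at the mean has the largest Gaussian measure. So, given such data, $\|\hat\vartheta-\vartheta\|^2$ stochastically dominates half of a chi-square variable with $\lceil P/2\rceil$ degrees of freedom. It therefore exceeds $P/9$ with probability at least $0.99$.

Thus, with probability at least $0.97$ under the joint law, $f_\vartheta\in\mathcal F$ and
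\[
\|\hat f-f_\vartheta\|_{L^2}\ge\alpha'P^{-1/2}\|\hat\vartheta-\vartheta\|\ge\alpha'/3 .
\]
Some fixed $f_\vartheta\in\mathcal F$ has this error with conditional probability at least $0.9$. This proves both assertions. \qed

\end{document}
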